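# Nonsingular systems of generalized Sylvester equations with rectangular coefficients: lower bounds for pencil criteria

Claude

*Autonomous unpublished manuscript*

**Abstract.** For systems of a fixed number of generalized Sylvester equations with $n\times n$ coefficients and as many unknowns as equations, nonsingularity is characterized by conditions on pairs of eigenvalues of pencils of size $O(n)$. We prove that this fails for a system of two equations in two unknowns with rectangular coefficients, even when all dimensions are within a fixed factor $1\pm\varepsilon$ of $n$. We allow arbitrary pencils whose entries are complex affine functions of the coefficients. A characterization by regularity and forbidden pairs of eigenvalues needs pencils of total size $\Omega(n^2)$, which vectorization attains. Any characterization by ranks and elementary divisors needs size $\Omega(n^{4/3})$, and any characterization by Kronecker canonical forms needs size $\Omega(n^{10/9})$. The bounds rely on no complexity assumption.

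## 1. Introduction

The equation
$$AXB-CXD=E,\tag{1}$$
with complex $n\times n$ coefficients, is a linear system of size $n^2$. Nevertheless, two pencils of size $n$ tell whether it is *nonsingular*, that is, uniquely solvable for every right-hand side. This happens exactly when $A-\lambda C$ and $D-\lambda B$ are regular and share no eigenvalue [4].

De Terán, Iannazzo, Poloni and Robol [8], building on work of Byers and Rhee [3], obtained characterizations of the same kind for all systems of $r$ generalized Sylvester and $\star$-Sylvester equations in $r$ unknowns with $n\times n$ coefficients. Their pencils have total size $O(rn)$. De Terán and Iannazzo [6] added conjugate equations and corrected one of the pencil formulations, still for square coefficients. For a single equation (1), rectangular coefficients are covered in [7], where the answer involves the Kronecker canonical forms of the same two pencils. The conclusions of [8] ask for a characterization for systems with rectangular coefficients.

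Here we show that no such characterization can use affine pencils of linear size. The obstruction appears in the system
$$\begin{cases}A_1XB_1-C_1XD_1=E_1,\\ A_2XB_2-C_2YD_2=E_2.\end{cases}\tag{2}$$
With square coefficients, (2) is nonsingular if and only if its first equation is nonsingular and $C_2,D_2$ are invertible [8, §5.2]. We consider it with coefficients that are only nearly square.

Our first result concerns conditions of the form used in [8], which require regularity and exclude certain pairs of eigenvalues. For these, pencils of total size $\Theta(n^2)$ are necessary and sufficient. The second result allows an arbitrary rule on the eigenvalues and their Jordan structure, and gives the bound $\Omega(n^{4/3})$. The third also allows the minimal indices, which are needed in [7], and gives $\Omega(n^{10/9})$. The pencils may mix the entries of all the coefficients, and they may be chosen separately for each $n$.

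We know of no earlier superlinear bound for these questions. There are negative results on the classification [2] and on the simultaneous unitary triangularization [9] of collections of matrices, but a test for nonsingularity need not do either. Degree bounds and bounds on determinantal complexity, such as [1], do not settle the matter either. Indeed, the determinant of (1) already has degree $2n^2$, although small pencils decide whether it vanishes.

Our approach is to restrict a test to a curve on which the data that it uses are constant, and to examine the points of the curve at infinity. Some ingredients are borrowed. Fermat hypersurfaces and singular loci are familiar tools for lower bounds [1, 14], and the auxiliary unknowns of Section 4 are in the spirit of [16]. Lemma 8 rests on the rank-metric codes of Roth [15], in the evaluation form used by Forbes and Shpilka [10]. The property it establishes is called transitivity in [5].

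All matrices are complex. *Generic* means outside a proper algebraic subset, and *affine* means given by a complex polynomial of degree at most one.

Section 2 defines the tests and Section 3 states the results. Section 4 reduces the problem to the construction of suitable operators, which is carried out in Section 5. Section 6 contains two lemmas on hypersurfaces. The main results are proved in Section 7, and Section 8 lists what remains open.

## 2. Tests based on matrix pencils

We recall some facts from [11, 12]. Regard a pencil $\mathcal Q(\lambda)$, of any shape, as a matrix of binary linear forms. Let $\Delta_i$ be the greatest common divisor of its $i\times i$ minors, for $i$ up to its normal rank $\rho$. Then $\Delta_i$ divides $\Delta_{i+1}$, and these forms determine the finite and infinite elementary divisors. We call $\rho$ and the elementary divisors the *spectral structure* of $\mathcal Q$.

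The Kronecker canonical form is determined by the spectral structure and the left and right minimal indices. The sum of all minimal indices is $\rho-\deg\Delta_\rho$. If $\varepsilon_i$ are the right minimal indices, a minimal basis identifies the right null space with a subbundle $\bigoplus_i\mathcal O(-\varepsilon_i)$ of a trivial bundle on $\mathbb P^1$.

**Definition 1.** Fix the sizes of the matrices in a system. A *test* is a finite list of pencils whose entries have coefficients that are affine functions of the entries of the coefficient matrices of the system. Its *order* is the sum, over the pencils, of the larger of their two dimensions. We say that the test is

- a *Kronecker test* if the Kronecker canonical forms of the pencils determine whether the system is singular;
- a *spectral test* if their spectral structures determine it;
- a *$k$-local test* if the pencils are square and there is a set of forbidden patterns such that the system is singular exactly when some pencil is singular or some forbidden pattern occurs.

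A *pattern* is a list of at most $k$ pairs $(j,\lambda)$, with $\lambda\in\mathbb C\cup\{\infty\}$ and repetitions allowed. It *occurs* if each listed $\lambda$ is an eigenvalue of the $j$th pencil, with algebraic multiplicity at least the number of repetitions of $(j,\lambda)$.

Each class contains the next one. The decision rule and the set of forbidden patterns are arbitrary, and need not even be computable.

For systems without conjugation, the characterizations in [8] give $2$-local tests of order $O(rn)$. Disjoint spectra, reciprocal free spectra and simple eigenvalues are all expressed by patterns of length at most two. The invertibility of a coefficient is the regularity of a constant pencil, and formal products are converted into pencils in [8, §3].

## 3. Main results

Given integers $\ell\ge2$ and $p\ge1$, set $q=(\ell-1)p$ and $n=\ell q$. We say that (2) has *format* $(\ell,p)$ if
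$$X\in\mathbb C^{n\times n},\quad Y\in\mathbb C^{(n-q)\times(n-q)},\quad E_1\in\mathbb C^{(n-q)\times(n+q)},\quad E_2\in\mathbb C^{(n-q+p)\times(n-q)}.$$
Since $p(n-q)=q^2$, there are as many scalar equations as scalar unknowns. All dimensions lie between $(1-1/\ell)n$ and $(1+1/\ell)n$. For fixed $\ell$, the parameter $p$ is proportional to $n$.

There are absolute constants $\ell_0$ and $c>0$ such that the following three theorems hold for the system (2) in every format $(\ell,p)$ with $\ell\ge\ell_0$.

**Theorem 2.** *Every $k$-local test has order at least $c\,p^2/k^2$. There is a $1$-local test of order $O(n^2)$. Hence, for fixed $k$ and $\ell$, the least order of a $k$-local test is $\Theta(n^2)$.*

**Theorem 3.** *Every spectral test has order at least $c\,p^{4/3}$. Moreover, if the values of $m$ polynomials of degree at most $m$ in the coefficients determine whether the system is singular, then $m\ge c\,p^{4/3}$.*

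**Theorem 4.** *Every Kronecker test has order at least $c\,p^{10/9}$.*

A single equation (1) always has a Kronecker test of linear order [7], so the number of equations in Theorem 4 is the least possible.

## 4. Reducing the problem to a single operator

A *term* is a map $Z\mapsto PZQ$ between spaces of matrices. An *expression* is built from terms, and from inverses of invertible sums of terms, by means of sums and compositions. Its *length* is its number of terms. Its *width* is the largest dimension of any of the factors $P,Q$. Transposition with respect to the pairing $\operatorname{tr}(Z^{\mathsf T}Z')$ preserves length and width. Below, *bounded length* means length at most an absolute constant.

Long sums can be shortened at the expense of width. Let $S_b$ be the $b\times b$ lower shift matrix. For $Z\in\mathbb C^{\alpha\times\beta}$, the unique solution of
$$W-(S_b\otimes I)W(S_b^{\mathsf T}\otimes I)=e_1e_1^{\mathsf T}\otimes Z$$
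is $W=I_b\otimes Z$. Therefore
$$\sum_{i=1}^bP_iZQ_i=\begin{bmatrix}P_1&\cdots&P_b\end{bmatrix}(I_b\otimes Z)\begin{bmatrix}Q_1\\ \vdots\\ Q_b\end{bmatrix}\tag{3}$$
has an expression of bounded length. Its width is the maximum of $b\alpha$, $b\beta$ and the dimensions of the output.

A family $T(z)$ of endomorphisms of a space of matrices is *admissible* if it is given by an expression whose factors are affine in $z$ and whose inverted sums are invertible for all $z$.

**Proposition 5.** *For every $L$ there are $\ell_0$ and $C_0$ with the following property. Let $T(z)$ be admissible, of length at most $L$ and width at most $w$, and let $\ell\ge\ell_0$ and $p\ge C_0w$. Then there is a system (2) of format $(\ell,p)$, with coefficients affine in $z$, which is singular exactly when $T(z)$ is.*

*Proof.* Introduce an unknown $Z_0$ for the argument of $T$, and unknowns $Z_1,\dots,Z_v$ for the successive intermediate results, so that $Z_v=T(Z_0)$ and $v=O(L)$. For $i\ge1$, the matrix $Z_i$ is uniquely determined from the earlier ones by an equation $R_i=0$, where $R_i$ is a sum of terms with the same size as $Z_i$. Put $R_0=Z_v$.

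Place the $Z_i$ as disjoint blocks of a $p\times p$ matrix $W$. Let $\mathcal L(W)$ be obtained by adding $R_i-Z_i$ to the $i$th block, for each $i$. Then $\mathcal L$ is singular exactly when $T$ is. Adding zero terms if necessary, we have
$$\mathcal L(W)=W+\sum_{i=1}^{\ell-1}P_iWQ_i,$$
with $P_i,Q_i$ affine in $z$. Pad the $Q_i$ with zeros to size $q\times q$. Now $\mathcal L$ acts on $p\times q$ matrices, as the identity on the new columns.

Choose
$$A_1=[I_{n-q}\ \ 0],\quad B_1=[0\ \ I_n],\quad C_1=[0\ \ I_{n-q}],\quad D_1=[I_n\ \ 0].$$
In terms of the $q\times q$ blocks of $X$, the first homogeneous equation reads $X_{ij}=X_{i+1,j+1}$ for $1\le i<\ell$ and $0\le j\le\ell$, where blocks outside $X$ are zero. Its solutions are the matrices $X=I_\ell\otimes Z$.

For $1\le i<\ell$, let $G_i\in\mathbb C^{p\times q}$ select the $i$th group of $p$ rows, and let $G_0=-[P_1\ \cdots\ P_{\ell-1}]$. Choose
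$$A_2=\begin{bmatrix}G_0\ \cdots\ G_{\ell-1}\\0\end{bmatrix},\quad B_2=\begin{bmatrix}-Q_1\ \cdots\ -Q_{\ell-1}\\ I_{n-q}\end{bmatrix},\quad C_2=\begin{bmatrix}0\\I_{n-q}\end{bmatrix},\quad D_2=I_{n-q}.$$
The second homogeneous equation says that $Y=0$ and $G_iZ=G_0ZQ_i$ for all $i\ge1$. The map $Z\mapsto W=G_0Z$ is a bijection from the solutions onto $\ker\mathcal L$, with inverse given by $G_iZ=WQ_i$. ∎

## 5. Two families of operators

### 5.1. A Fermat hypersurface

**Proposition 6.** *Let $v\le w$, $h=\lfloor w/v\rfloor$ and $N=hw-1$. There is an admissible family of bounded length and width $w$ which is singular exactly when $x_1^N+\dots+x_v^N=1$.*

*Proof.* On $vh\times w$ matrices, define
$$\mathcal S(Z)=(\operatorname{diag}(x)\otimes I_h)ZS_w^{\mathsf T}+(\operatorname{diag}(x)\otimes S_h)Ze_we_1^{\mathsf T}.$$
In the $i$th group of $h$ rows, this nilpotent map advances each entry by one position in the row-by-row order and multiplies it by $x_i$. Let $\mathbf 1\in\mathbb C^v$ be the vector of ones. The map on $1\times1$ matrices
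$$\zeta\mapsto\zeta-(\mathbf 1\otimes e_h)^{\mathsf T}\,(I-\mathcal S)^{-1}\big((\mathbf 1\otimes e_1)\zeta e_1^{\mathsf T}\big)\,e_w$$
is multiplication by $1-\sum_ix_i^N$. ∎

### 5.2. A determinant of high degree and low multiplicity

We repeatedly use the following principle. Consider an algebraic family of subvarieties of codimension at least $d$ in an affine space, parametrized by a variety of dimension less than $d$. Then a generic point lies in none of them.

**Lemma 7.**

(a) *Let $\operatorname{rank}R\ge\alpha+\beta$. Among the pairs $(P,Q)$ where $P$ has $\alpha$ rows and $Q$ has $\beta$ columns, those with $PRQ=0$ have codimension at least $\alpha\beta$.*

(b) *Let $\nu$ be a multiple of $4$. There is a linear map $\mathcal E:\mathbb C^{\nu/4\times\nu/4}\to\mathbb C^{\nu\times\nu}$, with an expression of bounded length and width $\nu$, such that $\operatorname{rank}\mathcal E(Z)>\nu/3$ for all $Z\ne0$.*

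*Proof.* The pairs $(U,V)\in\mathbb C^{\alpha\times\rho}\times\mathbb C^{\rho\times\beta}$ with $UV=0$ and $\operatorname{rank}U=j$ have codimension
$$(\alpha-j)(\rho-j)+j\beta.\tag{4}$$
This is at least $\alpha\beta$ if $\rho\ge\alpha+\beta$. A full rank factorization of $R$ gives (a).

For (b), let $\mathcal S(W)=\sum_{i=1}^4P_iWQ_i$ act on $\nu\times\nu$ matrices, and fix $W$ of rank $\rho$ with $1\le\rho\le\nu/3$. The trailing $\frac{3\nu}4\times\frac{3\nu}4$ block of $\mathcal S(W)$ is a product $UV$ with inner dimension $4\rho$, where $(U,V)$ depends linearly and surjectively on the $P_i,Q_i$. By (4), this block vanishes in codimension at least
$$\min_j\big(3\rho\nu-j(4\rho-j)\big)\ge3\rho\nu-4\rho^2\ge\rho(2\nu-\rho).$$
Matrices of rank $\rho$, up to scalars, form a variety of dimension $\rho(2\nu-\rho)-1$. So a generic $\mathcal S$ is invertible and the block vanishes for no such $W$. Take $\mathcal E(Z)=\mathcal S^{-1}(Z\oplus0)$. ∎

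In the rest of the paper, $b$ is a positive even integer and
$$K=b^2,\qquad a=b^3/4,\qquad s=ab=K^2/4.\tag{5}$$

**Lemma 8.** *There are linear maps $\mathcal M_\theta:\mathbb C^{K/2\times K}\to\mathbb C^{a\times b}$, depending linearly on $\theta\in\mathbb C^{2K^3}$, such that:*

(a) *for every subspace $U$ of dimension at most $K$, every linear map $U\to\mathbb C^{a\times b}$ is the restriction of some $\mathcal M_\theta$;*

(b) *$\mathcal M_\theta$ has an expression of bounded length and width $b^3$, with factors affine in $\theta$.*

*Proof.* Let $\omega$ be a primitive root of unity of order $K^2$, and let $\mathcal F=[\omega^{ij}]_{0\le i,j<K^2}$. Split a vector $v\in\mathbb C^{K^2}$ into $K$ consecutive blocks $v_j$ of length $K$, indexed cyclically, and put
$$(\mathcal B_\theta v)_j=\Theta_jv_j+\Theta'_jv_{j+1}.$$
Here $\theta$ lists the entries of the $K\times K$ matrices $\Theta_j,\Theta_j'$. The matrix of $\mathcal M_\theta$ will be the leading $s\times2s$ block of $\mathcal F^{\mathsf T}\mathcal B_\theta\mathcal F$.

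If (a) fails, there is a nonzero $s\times2s$ matrix $R$, of rank at most $K$, which pairs to zero with all these blocks. For any $\sigma$ and any $0\le l<K$, we can take $\mathcal B_\theta$ with a single nonzero entry, in position $(\sigma,\sigma+l)$ modulo $K^2$. Hence
$$\sum_{i,j}R_{ij}\,\omega^{\sigma(i+j)}\omega^{lj}=0.$$
Since $i+j<K^2$, it follows that $\sum_{i+j=e}R_{ij}\omega^{lj}=0$ for all $e$ and all $l<K$. By Vandermonde's determinant, every nonzero antidiagonal of $R$ has more than $K$ nonzero entries. The rows and columns of the nonzero entries on the first such antidiagonal form a nonsingular antitriangular submatrix. Thus $\operatorname{rank}R>K$, a contradiction.

For (b), store the input of $\mathcal F$ by rows, and its output by columns, in $K\times K$ matrices. Then $\mathcal F$ becomes
$$Z\mapsto\big((FZ)\circ\Omega\big)F,\qquad F=[\omega^{Kij}]_{0\le i,j<K},\quad\Omega=[\omega^{ij}]_{0\le i,j<K},$$
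where $\circ$ is the entrywise product. Writing $j=j_1+bj_2$, with $0\le j_1,j_2<b$, factors $\Omega$ entrywise into two matrices with at most $b$ distinct columns each. The entrywise product with either one is a sum of $b$ terms, so (3) applies with width $bK=b^3$.

The blocks $v_j$ are now the columns of a matrix $V$. For $i=1,2$, let $\mathcal R_i(V)$ be the $bK\times K$ matrix whose $j$th column is $e_{j_i}\otimes v_j$, with unit vectors indexed from $0$. Each $\mathcal R_i$ is again a sum of $b$ terms. Let $\Theta$ be the $bK\times bK$ matrix with block $\Theta_j$ in position $(j_1,j_2)$. The $j$th column of $\mathcal R_1^{\mathsf T}(\Theta\,\mathcal R_2(V))$ is $\Theta_jv_j$. The same construction, preceded by a cyclic shift of the columns, gives the other half of $\mathcal B_\theta$.

Finally, taking the leading block amounts to padding the input with $K/2$ zero rows and keeping the first $K/4$ rows of the output. Stacking the $b$ groups of $b$ columns of this output, which is one more sum of $b$ terms, gives an $a\times b$ matrix. ∎

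**Proposition 9.** *There is an admissible family $T(x,\theta)$, with $x\in\mathbb C^{s+1}$, of bounded length and width $4b^3$, whose determinant $f$ has the following properties:*

(a) *$f$ is irreducible, and homogeneous of degree $N=b^6/16$ in $x$;*

(b) *if $\theta$ is generic, then for every $x\neq0$ the polynomial $f(x,\cdot)$ vanishes at $\theta$ to order less than $K$.*

*Proof.* Let $\nu=16a=4b^3$ and take $\mathcal E$ from Lemma 7, padding smaller arguments with zeros. The $\nu\times\nu$ matrices of corank at least $K$ have codimension $K^2>s$. So there is a linear map $x\mapsto A(x)\in\mathbb C^{\nu\times\nu}$ such that $A(x)$ has corank less than $K\le2a$ for all $x\ne0$. For nonzero $x$ and $Z$, we get
$$\operatorname{rank}A(x)\mathcal E(Z)>3a\ge2a+b.$$
Define
$$\Psi_x:\mathbb C^{a\times a}\to\mathbb C^{a\times(a+b)},\qquad\Psi_x(Z)=PA(x)\mathcal E(Z)Q.$$
The pairs of projective points $([x],[Z])$ form a variety of dimension $s+a^2-1<a(a+b)$. By Lemma 7(a), for generic $P,Q$ the map $\Psi_x$ is injective for all $x\ne0$. Thus $\Psi_x^{\mathsf T}$ is surjective, and its kernel $V_x$ has dimension $s$.

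Next let $J(Z)=P'\mathcal E(Z)Q'\in\mathbb C^{K/2\times K}$. The pairs $([x],[Z])$ with $Z\in V_x$ form a variety of dimension $2s-1<K^2/2$. By Lemma 7(a) again, for generic $P',Q'$ the map $J$ is injective on every $V_x$. We fix these choices and define an endomorphism of $\mathbb C^{a\times(a+b)}$ by
$$T(x,\theta)Z=\big[\,\Psi_x^{\mathsf T}(Z)\ \ \ \mathcal M_\theta(J(Z))\,\big].$$
It is admissible, of bounded length and width $\nu$. Its matrix has $a^2$ rows that are linear in $x$, and the other rows do not depend on $x$. So $f$ is homogeneous of degree $a^2=N$ in $x$.

Fix $x\ne0$. Up to a nonzero constant, $f(x,\theta)$ is the determinant of the $s\times s$ matrix $M_x(\theta)=\mathcal M_\theta J|_{V_x}$. By Lemma 8(a), annihilating a given subspace of dimension $j\le K$ imposes $js$ independent linear conditions on $\theta$. Hence $M_x(\theta)$ has corank at least $j$ in codimension at least
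$$js-j(s-j)=j^2.$$
Since $K^2>s$, for generic $\theta$ the corank is less than $K$ for all $x\ne0$ simultaneously.

Suppose that the corank is $j<K$. Lemma 8(a) gives $\theta'$ such that $M_x(\theta')$ maps the kernel of $M_x(\theta)$ onto a complement of its range. Then $\det M_x(\theta+t\theta')$ vanishes to order exactly $j$ at $t=0$. This proves (b).

The triples $(x,[Z],\theta)$ with $x\ne0$ and $T(x,\theta)Z=0$ form a vector bundle over a projective bundle over $\mathbb C^{s+1}\setminus\{0\}$. This variety is irreducible and projects onto $\{f=0,\ x\ne0\}$. As $\{x=0\}$ has codimension at least two, the hypersurface $\{f=0\}$ is irreducible. Corank at least two occurs in codimension at least four, so the hypersurface has points of corank one. At these points $f$ vanishes to first order, and therefore $f$ is irreducible. ∎

## 6. Two lemmas on hypersurfaces

Both proofs in this section end with the same observation. If a rational function on an irreducible closed affine curve is bounded and tends to zero at infinity, then it is zero. This is the maximum principle on the compact Riemann surface of the curve.

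### 6.1. Conditions on few eigenvalues

We apply Definition 1 to any subset $\mathcal H$ of an affine space, reading "the point lies in $\mathcal H$" for "the system is singular".

**Lemma 10.** *Let $f=x_1^N+\dots+x_{k+2}^N-1$. If $\mathcal H=\{f=0\}$ has a $k$-local test of order $m$, then $N-1\le(2k+1)m$.*

*Proof.* The pencils are regular outside $\mathcal H$, and their determinants have degree at most $m$ in $x$. If one pencil is singular on all of $\mathcal H$, the irreducible polynomial $f$ divides its determinant, so $N\le m$. We assume that this does not happen.

Choose $x^0\in\mathcal H$ near which the pencils are regular and their eigenvalues have constant multiplicities along $\mathcal H$. After a Möbius transformation, these eigenvalues are finite. An eigenvalue of $\mathcal Q$ with multiplicity $\nu$ is a simple root of $\partial_\lambda^{\nu-1}\det\mathcal Q(\lambda,x)$. As such, it extends to an analytic function on a full neighborhood of $x^0$. Moving $x^0$ slightly, we may assume that every subfamily of these functions has constant rank on $\mathcal H$ near $x^0$.

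Some forbidden pattern occurs at $x^0$. Let $\Lambda=(\lambda_1,\dots,\lambda_\kappa)$, with $\kappa\le k$, be the functions that it involves. Denote the corresponding pencils and multiplicities by $\mathcal Q_j$ and $\nu_j$, and put $P_j=\partial_\lambda^{\nu_j-1}\det\mathcal Q_j$.

*Step 1: a local equation.* We claim that there is a function $\Phi(\Lambda,x)$, analytic in $\Lambda$ and polynomial of degree at most $m$ in $x$, such that $g(x)=\Phi(\Lambda(x),x)$ vanishes on $\mathcal H$ near $x^0$ but not identically.

If some $(\partial_\lambda^i\det\mathcal Q_j)(\lambda_j(x),x)$ with $i<\nu_j$ is not identically zero, we take it as $g$. Otherwise, $\lambda_j(x)$ is an eigenvalue of multiplicity at least $\nu_j$ for all $x$ near $x^0$. The pattern then occurs on the whole local fiber of $\Lambda$ through $x^0$, so this fiber lies in $\mathcal H$. Now $\Lambda$ maps a neighborhood of $x^0$ in $\mathcal H$ submersively onto a manifold $\mathcal Z$. If it mapped a full neighborhood into $\mathcal Z$, its fiber would be transversal to $\mathcal H$. So one of the local analytic equations of $\mathcal Z$ serves as $\Phi$.

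*Step 2: restriction to a curve.* Write $g=f^\mu u$, where $\mu\ge1$ and $u$ is analytic and not identically zero on $\mathcal H$. Pick $x^1\in\mathcal H$ near $x^0$ with $u(x^1)\ne0$, and let $\xi=\Lambda(x^1)$. The equations
$$f(x)=0,\qquad P_j(\xi_j,x)=0\quad(j=1,\dots,\kappa)$$
are fewer than the variables. Hence their solution set contains an irreducible closed curve $\Gamma$ through $x^1$. On $\Gamma$, near $x^1$, we have $\Lambda(x)=\xi$. The polynomial $\pi(x)=\prod_j\partial_\lambda P_j(\xi_j,x)$ has degree at most $km$, and $\pi(x^1)\neq0$.

By implicit differentiation and induction, a derivative of order $t\ge1$ of $\lambda_j$ is a form of degree $2t-1$ in the partial derivatives of $P_j$, divided by $(\partial_\lambda P_j)^{2t-1}$. On $\Gamma$ near $x^1$, it is therefore a polynomial of degree at most $2tkm$ divided by $\pi^{2t}$. By the chain rule, $\pi^{2\mu}\,\partial_{x_i}^\mu g$ agrees there with a polynomial of degree at most $(2\mu k+1)m$.

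On $\mathcal H$ we also have $\partial_{x_i}^\mu g=\mu!\,u\,(Nx_i^{N-1})^\mu$. Thus, on $\Gamma$ near $x^1$,
$$\pi^{2\mu}u\;x_i^{\mu(N-1)}=R_i(x),\qquad i=1,\dots,k+2,$$
with polynomials $R_i$ of degree at most $(2\mu k+1)m$. So $\pi^{2\mu}u$ extends to a nonzero rational function on $\Gamma$, and these identities hold on all of $\Gamma$.

The curve stays away from the origin. Using at each point the coordinate of largest modulus, we obtain
$$|\pi^{2\mu}u|\le C\,\|x\|^{(2\mu k+1)m-\mu(N-1)}\quad\text{on }\Gamma.$$
The exponent cannot be negative, and the lemma follows. ∎

### 6.2. Conditions on the values of polynomials

We say that a polynomial map $\varphi$ *isolates* an irreducible hypersurface $\mathcal H$ if, for every $z$ in some nonempty Euclidean open subset of $\mathcal H$, the fiber $\varphi^{-1}(\varphi(z))$ is contained in $\mathcal H$ near $z$.

**Lemma 11.** *Let $\mathcal H=\{f=0\}$, with $f$ as in Proposition 9. If a polynomial map $\varphi$ with at most $s=b^4/4$ components, all of degree at most $d$, isolates $\mathcal H$, then $d\ge b^4/16$.*

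*Proof.* Let $\rho$ be the dimension of the image of $\varphi$. Every component of a fiber of $\varphi$ has codimension at most $\rho$. Since $\varphi$ isolates $\mathcal H$, the generic fiber of $\varphi|_{\mathcal H}$ has codimension at most $\rho-1$ in $\mathcal H$. So the Zariski closure $\Sigma$ of $\varphi(\mathcal H)$ has dimension less than $\rho$.

We can therefore choose $(x^0,\theta)$ such that $\varphi(x^0,\theta)\notin\Sigma$ and $\theta$ satisfies Proposition 9(b). The set $\{x:\varphi(x,\theta)=\varphi(x^0,\theta)\}$ is defined by at most $s$ equations in $\mathbb C^{s+1}$, so it contains an irreducible closed curve $\Gamma$.

There is a constant $0<\eta<1$ such that $\varphi(x,\theta')\notin\Sigma$ whenever
$$x\in\Gamma,\qquad\|\theta'-\theta\|\le r(x):=\eta\,(1+\|x\|)^{-d}.$$
In particular, $f(x,\cdot)$ has no zeros in this ball. For a unit vector $v$, we can thus write
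$$f(x,\theta+tv)=f(x,\theta)\prod_i(1-t/t_i),\qquad|t_i|>r(x).$$
Let $f_j(x)$ be the maximum, over unit vectors $v$, of the modulus of the coefficient of $t^j$. Then
$$f_j(x)\le C\,|f(x,\theta)|\,r(x)^{-j}\qquad(x\in\Gamma),$$
with $C$ independent of $x$.

By Proposition 9(b), the continuous function $\sum_{j<K}f_j(x)$ is positive on the unit sphere of $\mathbb C^{s+1}$. By homogeneity, it is at least a positive constant times $\|x\|^N$. Consequently, for some $c'>0$,
$$|f(x,\theta)|\ge c'\,\|x\|^N(1+\|x\|)^{-Kd}\qquad(x\in\Gamma).$$
If $N>Kd$, then $1/f(x,\theta)$ is regular on $\Gamma$ and tends to zero at infinity, which is impossible. Hence $d\ge N/K=b^4/16$. ∎

## 7. Proofs of the main results

We take $\ell_0$ and $C_0$ from Proposition 5, for a length $L$ that covers Propositions 6 and 9. Restricting a test to an affine family of systems gives a test of the same type and order. Every test has order at least one. So, by decreasing $c$, we may disregard all cases in which the claimed lower bound is at most $c$ times an absolute constant.

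*Proof of Theorem 2.* Let $w=\lfloor p/C_0\rfloor$ and $v=k+2$. We may assume $w\ge2v$. The exponent in Proposition 6 then satisfies $N-1\ge w^2/(4v)$. By Proposition 5 and Lemma 10, the order is at least
$$\frac{w^2}{4(k+2)(2k+1)}.$$

For the upper bound, introduce four new unknowns, equal to $XB_1$, $XD_1$, $XB_2$ and $YD_2$. Vectorizing gives a square matrix $M$ of size $O(n^2)$, affine in the coefficients, which is singular exactly when (2) is. Use the pencil $\lambda I-M$ and forbid the eigenvalue $0$. ∎

For the other two theorems, let $b$ be the largest even integer with $4C_0b^3\le p$, which we may assume positive. We restrict the system to the family of Proposition 9, and write $z=(x,\theta)$, $\mathcal H=\{f=0\}$ and $N=b^6/16$.

Call an algebraic set *negligible* if it does not contain $\mathcal H$. Outside a negligible set, a constructible function of $z$ with finitely many values takes one value on $\mathcal H$ and one value off $\mathcal H$. We say that it *jumps* if the two values differ. This applies to normal ranks, to the degrees of the $\Delta_i$, and to minimal indices. We discard finitely many negligible sets without further mention.

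*Proof of Theorem 3.* Polynomials whose values determine singularity isolate $\mathcal H$, so the second assertion follows from Lemma 11.

Now consider any test of order $m<b^4/32$. No normal rank jumps, since otherwise $f$ would divide a nonzero polynomial of degree at most $m<N$.

For each pencil and each $i$, choose two constant linear combinations of its $i\times i$ minors whose greatest common divisor is $\Delta_i$ both at a generic point of $\mathcal H$ and at a generic point off $\mathcal H$. Generic combinations have this property. By semicontinuity of the degree of a greatest common divisor, they give $\Delta_i$ everywhere outside a negligible set.

The coefficients of these two combinations are at most $2(m+1)$ polynomials in $z$, of degree at most $m$. If $\deg\Delta_i$ jumped, they would isolate $\mathcal H$, contrary to Lemma 11. So no $\deg\Delta_i$ jumps. A limit of common divisors is a common divisor, and hence each $\Delta_i$, taken up to a scalar, depends continuously on $z$.

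Let $\varphi$ collect the coefficients of the two combinations for the last divisor $\Delta_\rho$ of every pencil. It has at most $4m$ components, of degree at most $m$. On a fiber of $\varphi$, the last divisors are constant. The other $\Delta_i$ divide them, so they take finitely many values and are locally constant. Thus the spectral structures are locally constant on the fibers of $\varphi$. If the test were spectral, $\varphi$ would isolate $\mathcal H$, again contrary to Lemma 11. ∎

For a Kronecker test, it remains to exclude a jump in the minimal indices. We need to describe the large indices by few polynomials.

The *Plücker vector* of a subbundle $\bigoplus_i\mathcal O(-\varepsilon_i)$ of a trivial bundle on $\mathbb P^1$ is the exterior product of a minimal basis. Its entries are binary forms of degree $\sum_i\varepsilon_i$ with no common zero.

**Lemma 12.** *Let $\mathcal G\subset\mathcal N$ be subbundles of a trivial bundle on $\mathbb P^1$, of ranks $g$ and $g+t$, with $t\ge1$. Let $\gamma$ and $\eta$ be their Plücker vectors. There are $t+1$ constant linear combinations of the entries of $\gamma$, and $t+1$ of the entries of $\eta$, which determine the isomorphism class of $\mathcal N/\mathcal G$. The same combinations determine the quotient for all pairs of nested subbundles whose Plücker vectors are close to $(\gamma,\eta)$.*

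*Proof.* Choose generic constant linear forms $w_1,\dots,w_g,y_0,\dots,y_t$, and put
$$d_0=\langle w_1\wedge\dots\wedge w_g,\gamma\rangle,\qquad e_0=\langle w_1\wedge\dots\wedge w_g\wedge y_1\wedge\dots\wedge y_t,\eta\rangle.$$
For $1\le i\le t$, obtain $d_i$ from $d_0$ by replacing $w_1$ with $y_i$, and $e_i$ from $e_0$ by replacing $y_i$ with $y_0$. If $g=0$, then $d_0$ is a nonzero constant and the other $d_i$ are omitted.

We use Kleiman's theorem [13] in the following form. For a map from $\mathbb P^1$ to a flag variety, a generic translate of a reduced divisor has reduced preimage, and a generic translate of a subvariety of codimension at least two has empty preimage. It follows that $d_0e_0$ has simple zeros, that $(d_1,\dots,d_t)\ne0$ at the zeros of $d_0$, and that $(e_1,\dots,e_t)\ne0$ at the zeros of $e_0$. These conditions are open, and they are all we use.

As $d_0$ and $e_0$ have no common zero, the forms $w_i$ cut out a subbundle $\mathcal N'\subset\mathcal N$ of rank $t$. The map $(y_1,\dots,y_t):\mathcal N'\to\mathcal O^t$ has determinant $e_0$. By Cramer's rule, its image consists of the local sections $v$ with $\sum_{i\ge1}e_iv_i=0$ at the zeros of $e_0$.

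The map $\mathcal N'\to\mathcal N/\mathcal G$ has determinant $d_0$. At a zero of $d_0$, its kernel is spanned by the contraction of $\gamma$ with $w_2\wedge\dots\wedge w_g$, whose $y$-coordinates are $\pm(d_1,\dots,d_t)$. So $\mathcal N/\mathcal G$ is obtained from the image just described by allowing, at the zeros of $d_0$, simple poles in the direction $(d_1,\dots,d_t)$. This description involves only the $d_i$ and the $e_i$. ∎

*Proof of Theorem 4.* Consider a Kronecker test of order $m$. We show that $m^3\ge2^{-15}b^{10}$, and for this we may assume $m<b^4/32$. By the proof of Theorem 3, no normal rank and no $\deg\Delta_i$ jumps. Moreover, the minimal indices of some pencil $\mathcal Q$ must jump, or else the map $\varphi$ of that proof would isolate $\mathcal H$. Transposing if needed, we assume that the right indices jump.

*Step 1: the jump is at a large index.* Let $\mathcal K_h(z)$ be the space of polynomial right null vectors of $\mathcal Q$ of degree at most $h$. Its dimension is $\sum_i\max(0,h-\varepsilon_i+1)$. It is the kernel of a matrix that is affine in $z$ and has at most $m(h+1)$ columns.

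Let $\alpha$ be the least $h$ for which $\dim\mathcal K_h$ jumps. Then $f$ divides a nonzero minor of degree at most $m(\alpha+1)$. As $N>2m$, we get
$$\alpha\ge N/(2m).\tag{6}$$
The right indices smaller than $\alpha$ are the same on and off $\mathcal H$.

*Step 2: separating the small indices with polynomials of low degree.* Let $\mathcal N(z)$ be the right null bundle of $\mathcal Q$, and let $\mathcal G_h(z)$ be the subbundle spanned by $\mathcal K_h(z)$. Thus $\mathcal G_h$ is the sum of the $\mathcal O(-\varepsilon_i)$ with $\varepsilon_i\le h$.

Over the field $\mathbb C(z)$, take Plücker vectors $\eta(\lambda,z)$, $\gamma_h(\lambda,z)$ and $\tau_h(z)$ of $\mathcal N$, $\mathcal G_h$ and $\mathcal K_h$. Normalize them to be *primitive*, that is, to have polynomial entries with no common factor. Cramer's rule gives
$$\deg_z\eta\le m,\qquad\deg\tau_h\le m(h+1).$$

Fix a generic $\lambda_*\in\mathbb C$. The vector $\gamma_h(\lambda_*,z)$ is still primitive and has the same degree in $z$ as $\gamma_h$. Represent a polynomial vector $v$ by the pair
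$$\Big(v(\lambda_*),\ \frac{v-v(\lambda_*)}{\lambda-\lambda_*}\Big).$$
The first component maps $\mathcal K_h$ onto the fiber of $\mathcal G_h$ at $\lambda_*$, with kernel $0\oplus\mathcal K_{h-1}$. So, in these coordinates, one group of entries of $\tau_h$ is a nonzero multiple of $\gamma_h(\lambda_*,z)\otimes\tau_{h-1}(z)$, where $\tau_{-1}=1$. This tensor product is primitive, so the multiplier is a polynomial. Therefore $\deg\tau_h\ge\deg_z\gamma_h+\deg\tau_{h-1}$, and
$$\sum_{h=0}^{\alpha-1}\deg_z\gamma_h\le m\alpha.$$

We can thus fix $h$ with $\lfloor\alpha/2\rfloor\le h<\alpha$ and $\deg_z\gamma_h\le2m$. The rank $t$ of $\mathcal N/\mathcal G_h$ is the number of indices greater than $h$. The indices sum to at most $m$, so (6) yields
$$1\le t\le2m/\alpha\le4m^2/N.$$

*Step 3: specialization to $\mathcal H$.* By primitivity, $\eta(\cdot,z)$ and $\gamma_h(\cdot,z)$ are nonzero outside a negligible set. The normal rank, $\dim\mathcal K_h$ and the rank of $\mathcal G_h$ do not jump. By continuity, these two vectors therefore represent $\mathcal N(z)$ and $\mathcal G_h(z)$ also for $z\in\mathcal H$, up to a common factor depending on $\lambda$.

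For $\gamma_h$ this factor is constant, because the indices up to $h$ do not jump. For $\eta$, we deduce that the sum of the right indices cannot increase on $\mathcal H$. The same holds for the left indices, and the total $\rho-\deg\Delta_\rho$ does not jump. Hence neither sum jumps, and the factor is constant for $\eta$ too.

Apply Lemma 12 at a generic point of $\mathcal H$. The coefficients of the resulting binary forms are at most
$$2(t+1)(m+1)\le8tm\le32m^3/N$$
polynomials in $z$, of degree at most $2m<b^4/16$. Near that point they determine $\mathcal N/\mathcal G_h$, and so the list of indices greater than $h$. This list jumps, so the polynomials isolate $\mathcal H$. Lemma 11 gives $32m^3/N>b^4/4$, that is, $m^3>2^{-11}b^{10}$. Since $b$ has order $p^{1/3}$, the theorem follows. ∎

## 8. Conclusions and future work

Affine pencils of linear size, which suffice for the square systems of [8], do not suffice for two equations with nearly square coefficients. For conditions on a bounded number of eigenvalues, vectorization is optimal up to a constant factor. For arbitrary conditions on the spectral structure or on the Kronecker form, we have proved the lower bounds $\Omega(n^{4/3})$ and $\Omega(n^{10/9})$.

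We do not know whether these last two exponents can be raised to $2$. Our results do not cover pencils whose entries involve conjugates or arbitrary rational functions of the coefficients. Nor do they apply to periodic systems with rectangular coefficients, since (2) is not periodic.
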